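\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cm}{C_{\max}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}
\title{Federated VR Caching under Asynchronous Drift: A Sharp PAC Bound for Unknown User-Specific Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual reality (VR) users change their viewing behavior at different times, so a base station (BS) should weight the history of each user differently. The probably approximately correct (PAC) bound of Tharakan \emph{et al.} on the conditional cache hit takes the temporal weights as given, and good weights depend on discrepancies that the BS cannot observe. This paper gives a caching policy that receives neither weights nor discrepancies, yet satisfies a PAC bound for every choice of user-specific and tile-specific temporal weights. No stationarity, mixing or independence is assumed. The bound has no regret term, and its sampling error is that of the data of all users combined. Not knowing the weights costs one explicit additive term, which is independent of the cache size and of the library size. For bounded tile rewards, the policy runs in linear time and uses one bit per user, tile and slot. A lower bound shows that, under mild conditions on the parameters, the guarantee is optimal up to a constant for every profile of user memories. It improves on the guarantees of adaptive window selection by a factor of up to $\sqrt{U/\log U}$ for $U$ users. When the changes are evenly staggered in time, the optimal error scales as $U^{-1/4}$.
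\end{abstract}

\section{Introduction}
\subsection{Overview}
A BS that prefetches field of view (FoV) tiles has to predict the demand of the next slot from past demands. A long history reduces noise but may be out of date. The right balance differs between users: one viewer may have turned to another part of the scene a moment ago, while the others have not moved for a long time.

Tharakan, Dahrouj, Kouzayha, ElSawy and Al-Naffouri~\cite{source} model this by a caching strategy with weights over slots, users and BSs, in which each user and each tile has its own temporal weights. Their main theorem \cite[Theorem~1]{source} considers given weights $\sigma$ on the last $\tau$ slots. It states that, with probability $1-\delta$, the conditional hit in the next slot is at least the weighted past optimum minus
\begin{equation}\label{eq:old}
\Cm\|\sigma\|_2\sqrt{2\log\tfrac1\delta}+\mathtt S+\mathtt H+\mathbb V+\Cm\sum_t\Big|\sigma^t-\frac1\tau\Big|+\frac{2\,\mathtt{Reg}}{\tau}.
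\end{equation}
Here $\Cm$ is the largest possible hit and $\mathtt{Reg}$ is a regret. The terms $\mathtt S$, $\mathtt H$ and $\mathbb V$ are discrepancies across BSs, users and slots, called disparity, divergence and variance.\footnote{The first term is printed in~\cite{source} with a further factor $\tau^{-1/2}$. Azuma's inequality, from which the term is derived, does not supply that factor, so we read the theorem without it.}

The bound \eqref{eq:old} has three limitations. It cannot be optimized over $\sigma$ without knowing $\mathbb V$. It is vacuous for weights that are far from uniform, which are the weights needed after a recent change. Its sampling term does not decrease when more users contribute data. This paper removes all three and determines what it costs not to know the temporal weights.

\subsection{Related Work}
Learning guarantees for caching under time-varying popularity appear in~\cite{bharath,tharakan22}. Weighted discrepancy bounds for non-mixing processes, including the online-to-batch form \eqref{eq:old}, go back to Kuznetsov and Mohri~\cite{km16,km18}. Brock and Nagler~\cite{brock} study fast rates for weighted risk minimization. These bounds contain a drift term that has to be known, or estimated under further assumptions, before good weights can be chosen from them.

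For one stream of independent observations, Mazzetto and Upfal~\cite{mu} match the best look-back window without knowing the drift. Han, Huang and Wang~\cite{hhw} do the same for model assessment and selection. There are two direct ways to apply such a rule to $U$ users. On the aggregate demand it selects a single window, so one user who has just changed can shorten the window of everybody. On each user separately it gives $U$ errors that must be added in absolute value, so the benefit of averaging over users is lost.

The closest work in the federated setting is that of Dorn \emph{et al.}~\cite{dorn}, who optimize client-specific windows. For unknown drift they compete with a finite list of window configurations by means of independent validation, and they note that this does not give efficient unrestricted adaptation.

Our methods draw on nonparametric statistics. If there are only two possible memories, the problem resembles estimating the sum of a sparse Gaussian vector. That problem has an elbow at sparsity $\sqrt U$~\cite{cct}, and a vector version is studied in~\cite{cd}. Our lower bound is a multiscale form of the second moment argument used there. The smoother that we apply to each user is a stagewise aggregation in the sense of~\cite{bs}, with thresholds modeled on~\cite{lms}. Our last step is a variant of the confidence interval rule of~\cite{gn}. The new ingredient is a way to make the errors of many nonlinear smoothers cancel when the noise is skewed and dependent.

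\subsection{Contributions and Organization}
\begin{itemize}
\item We prove a PAC bound for a single policy against every choice of user-specific and tile-specific temporal weights (Theorem~\ref{thm:main}). The benchmark is the best cache for the next slot. The last two terms of \eqref{eq:old} disappear, and the sampling error is pooled over users.
\item The policy uses one-bit quantization as a statistical tool. The conditional law of a bit is determined by its conditional mean. A shuffled copy of a user's bits therefore reproduces the bias of the smoother, which can then be subtracted.
\item We prove a lower bound for each profile of memories, which matches Theorem~\ref{thm:main} up to a constant in the parameter ranges stated after Theorem~\ref{thm:lower}. It also applies to policies that see unquantized data.
\end{itemize}
Section~\ref{sec:model} gives the model and Section~\ref{sec:weights} defines the terms of the bound. Section~\ref{sec:main} contains the guarantees and the algorithm. Section~\ref{sec:comp} compares them with earlier guarantees, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. The letters $c,c'$ denote positive absolute constants, $\log$ is the natural logarithm, and $\log_+x=\max\{0,\log x\}$.

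\section{System Model and Problem Formulation}\label{sec:model}
Consider one BS that can store $C$ out of $F$ tiles. Its caching strategies form the set
\[
\mathcal K=\Big\{\phi\in[0,1]^F:\ \sum_f\phi_f\le C\Big\}.
\]
Such a vector corresponds to one row of the user-by-tile strategy matrix of~\cite{source}, or to a cache that the users share. The BS receives reports on users $j=1,\dots,U$, who may belong to its own cell or to neighboring cells. In slot $t$, user $j$ has a reward vector $g_j^t\in[0,\infty)^F$ and a cache hit $\mathcal Q_j^t(\phi)=\langle g_j^t,\phi\rangle$. In~\cite{source} the entries of $g_j^t$ are the quality scores $\log_{10}(1/\mathrm{MSE})$. We work under either of two conditions, of which the first implies the second.
\begin{itemize}
\item[(A)] Every entry of every $g_j^t$ is at most $\Cm/C$.
\item[(B)] $\mathcal Q_j^t(\phi)\le\Cm$ for all $j$, $t$ and $\phi\in\mathcal K$.
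\end{itemize}

The joint law of the rewards is arbitrary. Let $\mathcal F^0$ be an initial $\sigma$-field. It may describe an unobserved environment, such as the video content or the times at which users change their interests. The rewards, together with the quantized reports defined below, are revealed slot by slot, and within a slot in the order of $j$. Let $\mathcal F^T$ contain everything up to the end of slot $T$. For $t\le T$, let $\mu_j^t$ be the conditional mean of $g_j^t$ given everything revealed before it, and put $\mu_j^{T+1}=\E[g_j^{T+1}\mid\mathcal F^T]$. If the users are conditionally independent within each slot, $\mu_j^t$ is the usual conditional mean given the earlier slots.

Let $\mathcal Q^{T+1}(\phi)=\langle g^{T+1},\phi\rangle$ be the hit that the BS wants to maximize. It can be the hit of one user or an average over users. Put $\theta=\E[g^{T+1}\mid\mathcal F^T]$, so that the conditional hit of $\phi$ is $\langle\theta,\phi\rangle$. Using the last $\tau\le T$ slots, the BS seeks a strategy with small
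\begin{equation}
\Gap(\phi)=\max_{\phi'\in\mathcal K}\langle\theta,\phi'\rangle-\langle\theta,\phi\rangle .
\end{equation}

\section{Distributed Learning with User-Specific Weights}\label{sec:weights}
As in~\cite{source}, spatial weights are given. The weight $w_j$ of user $j$ is the weight $\rho$ of its BS times its weight $\upsilon$ within that BS. We drop users of weight zero, so $w_j>0$ and $\sum_jw_j=1$.

\begin{defn}[Disparity]
The disparity of the spatial weights is
\[
\mathtt S(w)=\max_{\phi\in\mathcal K}\Big|\Big\langle\theta-\sum_jw_j\mu_j^{T+1},\phi\Big\rangle\Big|.
\]
\end{defn}
This term takes the place of $\mathtt S+\mathtt H$ in \eqref{eq:old}. It compares demands, whereas the terms of~\cite{source} compare strategies. It is zero when $\mathcal Q^{T+1}=\sum_jw_j\mathcal Q_j^{T+1}$, however different the users are.

The policy forecasts finitely many scalar quantities, which we call \emph{probes}. A probe is a vector $a$ with $\langle g_j^t,a\rangle\in[0,1]$.
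\begin{itemize}
\item Under (A) there are $M=F$ probes $a=(C/\Cm)\mathbf 1_{\{f\}}$, one for each tile $f$.
\item Under (B) there are $M=\binom FC$ probes $a=\mathbf 1_A/\Cm$, one for each set $A$ of $C$ tiles.
\end{itemize}
Temporal weights for a probe are a family $\sigma=(\sigma_1,\dots,\sigma_U)$ of probability vectors on the lags $1,\dots,\tau$. Lag $l$ refers to slot $T+1-l$.

\begin{defn}[Variance]
For a probe $a$, the drift and the variance of user $j$ are
\[
d_j(n)=\max_{1\le l\le n}\big|\langle\mu_j^{T+1}-\mu_j^{T+1-l},a\rangle\big|,\qquad
\mathbb V_j(\sigma_j)=\sum_{l=1}^\tau\sigma_{j,l}\,d_j(l).
\]
\end{defn}
These quantities may be random. The running maximum is also used in~\cite{mu,hhw}. It is absent from~\cite{source}, but no policy that is ignorant of the weights can do without it. To see this, let $C=1$, and suppose that tile 1 is requested for $n$ slots and then tile 2 for $n$ slots. Whichever of the two is requested next, some weights of norm $n^{-1/2}$ use only slots with exactly that demand. Yet every cache loses at least half of the optimal hit in one of the two cases.

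\begin{defn}[Adaptation price]
Put $s_j=\|\sigma_j\|_2$ and $\bar s^{\,2}=\sum_jw_j^2s_j^2/\sum_jw_j^2$. The adaptation price is
\[
\mathtt P(\sigma)=\sum_jw_js_j\sqrt{\log_+(s_j/\bar s)}.
\]
\end{defn}
The effective memory of user $j$ is $s_j^{-2}$. Only users whose memory is shorter than the weighted harmonic mean $\bar s^{\,-2}$ contribute to $\mathtt P$. In particular $\mathtt P=0$ when all memories are equal.

\section{Theoretical Guarantees \& Proposed Algorithm}\label{sec:main}
For a probe $a$, temporal weights $\sigma$ and $\delta\in(0,1)$, define
\begin{equation}\label{eq:E}
\mathcal E_a(\sigma)=\sum_jw_j\mathbb V_j(\sigma_j)+\sqrt{u\sum_jw_j^2\|\sigma_j\|_2^2}+\mathtt P(\sigma),
\qquad u=\log\frac{3M\log_2(2/\bar s)}{\delta}.
\end{equation}

\begin{theorem}[PAC bound]\label{thm:main}
Let $\hat\phi$ be the output of Algorithm~\ref{alg}, which does not take temporal weights as input. Assign arbitrary temporal weights $\sigma^a$ to each probe $a$. With probability at least $1-\delta$,
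\begin{equation}
\langle\theta,\hat\phi\rangle\ \ge\ \max_{\phi\in\mathcal K}\E\big[\mathcal Q^{T+1}(\phi)\mid\mathcal F^T\big]-2\,\mathtt S(w)-c\,\Cm\,\mathcal E .
\end{equation}
Under (A), $\mathcal E$ is the average of the $C$ largest numbers $\mathcal E_a(\sigma^a)$. Under (B), $\mathcal E=\max_a\mathcal E_a(\sigma^a)$. The weights may depend on $\mathcal F^0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The first two terms of \eqref{eq:E} are, up to the iterated logarithm, what Azuma's inequality gives to a BS that is told the weights. The third term does not involve $C$, $F$, $\tau$ or $\delta$. If the conditional means are determined by the environment, the weights can be chosen to minimize \eqref{eq:E}, and the theorem is an oracle inequality over all weights. For $U=1$ and weights uniform on a window, it gives the bound of~\cite{mu} for a finite class, without the assumption of independence.

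\subsection{Algorithm}
Fix a probe $a$. In each slot, the reward of user $j$ is quantized, with fresh randomness, to a bit
\begin{equation}\label{eq:bit}
y_j^t\sim\mathrm{Bernoulli}\big(\tfrac14+\tfrac12\langle g_j^t,a\rangle\big).
\end{equation}
Its conditional mean is $m_j^t=\frac14+\frac12\langle\mu_j^t,a\rangle\in[\frac14,\frac34]$. We define $m_j^{T+1}$ by the same formula.

The bits are smoothed as follows. For $\gamma>0$, let $\psi_\gamma$ be the odd function with
\[
\psi_\gamma'(x)=\min\big\{1,(|x|/\gamma-1)_+\big\}.
\]
Fix an integer $h\ge0$ and a number $\lambda>0$. For a string $y$ of $2^h$ bits, indexed by lag, let $\bar y_k$ be the average of the bits with lags $1,\dots,2^k$. For $0\le\kappa\le h$, start from $z_\kappa=\bar y_\kappa$ and compute, for $k=\kappa-1,\dots,0$,
\begin{equation}\label{eq:rec}
z_k=z_{k+1}+\psi_{\gamma_k}(\bar y_k-z_{k+1}),\qquad
\gamma_k=7\sqrt{(h-k)2^{-k}}+\lambda2^{-k}.
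\end{equation}
Write $\varphi_\kappa(y)=z_0$. The recursion keeps its current estimate unless a shorter window disagrees with it by more than the threshold. The algorithm uses only $\varphi_h$; the other starting levels are needed in the proof. Finally, put
\begin{equation}\label{eq:par}
u_h=\log\frac{8M(h+2)^2}{\delta},\qquad
r_h=\|w\|_2\sqrt{u_h2^{-h}},\qquad
\beta_h=\frac{u_h}{r_h}=\frac{\sqrt{u_h2^h}}{\|w\|_2}.
\end{equation}

\begin{algorithm}[t]
\caption{Caching with shuffle-corrected smoothers}\label{alg}
\begin{algorithmic}[1]
\For{each probe $a$}
\State $x\gets1/2$
\For{$h=\lfloor\log_2\tau\rfloor,\dots,1,0$}
\For{$j=1,\dots,U$}
\State Let $y_j$ be the last $2^h$ bits of user $j$ for this probe.
\State Draw a fresh uniform permutation $\pi_j$ of their positions.
\State $\hat m_{j,h}\gets\bar y_{j,h}+\varphi_h(y_j)-\varphi_h(\pi_jy_j)$, with $\lambda=\beta_hw_j$ in \eqref{eq:rec}
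\EndFor
\State $\hat m_h\gets\sum_jw_j\hat m_{j,h}$
\State Replace $x$ by the nearest point of $[\hat m_h-10r_h,\ \hat m_h+10r_h]$.
\EndFor
\State $\hat\theta_a\gets2x-1/2$
\EndFor
\State Under (A), cache the $C$ tiles with the largest forecasts $\hat\theta_a$. Under (B), cache the set with the largest forecast.
\end{algorithmic}
\end{algorithm}

For each $h$, Algorithm~\ref{alg} gives all users a common base window $2^h$ and lets each of them shorten it. The loop over $h$ then adapts the base window.

\subsection{Communication Cost and Complexity}
Under (A), the bits \eqref{eq:bit} are the only messages. This is one bit per user, tile and slot, which is the size of the signed gradient exchanged in~\cite{source}. Level $h$ takes $O(2^h)$ operations per user and probe. One placement therefore takes $O(UF\tau)$ operations, which is linear in the number of stored bits. Under (B), the BS needs the reward vectors, and the running time $O(UM\tau)$ is exponential in $C$.

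\subsection{Cancellation Across Users}
The thresholds in \eqref{eq:rec} do not grow with $U$, so the smoother also reacts to noise for some users who have not changed. For skewed noise these reactions have a bias, which does not average out over users. The term $\varphi_h(\pi_jy_j)$ removes it, because $y_j$ and $\pi_jy_j$ have the same law when the conditional mean is constant. The two lemmas below show that this cancellation is stable under drift and dependence.

Call a function $\varphi$ on $\{0,1\}^n$ \emph{regular} if it is nondecreasing in each bit and
\[
\sum_{l=1}^n|\varphi(y)-\varphi(y^{\oplus l})|\le3\quad\text{for every }y,
\]
where $y^{\oplus l}$ is $y$ with bit $l$ flipped. Let $\E_p$ denote expectation over independent Bernoulli$(p)$ bits.

\begin{lemma}\label{lem:smooth}
Fix $h$, $\lambda$ and $\kappa\le h$, and put $n=2^\kappa$.
\begin{itemize}
\item[(i)] $\varphi_\kappa$ is a regular function of the $n$ most recent bits.
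\item[(ii)] If $\kappa<h$, then $|\varphi_h(y)-\varphi_\kappa(y)|\le\frac32\gamma_\kappa$ for every $y$.
\item[(iii)] Let $y$ consist of independent Bernoulli$(p)$ bits, or be a uniform permutation of a fixed string with average $p$. Then $|\E\varphi_\kappa-p|\le n^{-1/2}$ and $\E e^{\pm\lambda(\varphi_\kappa-\E\varphi_\kappa)}\le e^{\lambda^2/n}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:comp}
For each $j$ in a fixed set of users, fix $n_j\le\tau$, $\lambda_j>0$ and a regular function $G_j$ of the last $n_j$ bits $y_j$ of user $j$. Suppose that $\E_pe^{\pm\lambda_j(G_j-\E_pG_j)}\le e^{\lambda_j^2/n_j}$ for all $p$. Put $p_j=m_j^{T+1-n_j}$. For $v>0$, with probability at least $1-2e^{-v}$,
\[
\Big|\sum_j\lambda_j\big(G_j(y_j)-\E_{p_j}G_j\big)\Big|\le12\sum_j\lambda_jd_j(n_j)+\sum_j\frac{\lambda_j^2}{n_j}+v .
\]
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:lem}.
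\end{IEEEproof}

\subsection{Optimality}
Let $w_j=1/U$ and $\mathcal Q^{T+1}=\frac1U\sum_j\mathcal Q_j^{T+1}$, so that $\mathtt S(w)=0$. A \emph{memory profile} is a list of positive integers $n_1\le\dots\le n_U\le\tau$. Let $\mathcal M(\mathbf n)$ be the class of processes with independent reward vectors such that, after some relabeling of the users, $g_i^t$ has the same law for $t=T+1-n_i,\dots,T+1$. For $L\ge1$, define
\begin{equation}\label{eq:ups}
\Upsilon(L)=\frac1U\left[\sqrt{L\sum_{i=1}^U\frac1{n_i}}+\sum_{i=1}^R\sqrt{\frac{\log(eR/i)}{n_i}}\right],
\qquad R=\min\big\{U,\lfloor\sqrt{UL}\rfloor\big\}.
\end{equation}

\begin{theorem}[Minimax rate]\label{thm:lower}
Let $F\ge2C$. Put $L=\log(eF/C)$ under (A), and $L=C+\log F$ under (B).
\begin{itemize}
\item[(i)] For every process in $\mathcal M(\mathbf n)$, with probability at least $1-\delta$, Algorithm~\ref{alg} has $\Gap\le c\,\Cm\Upsilon(\bar u)$, where $\bar u=\log(3M\log_2(2\tau)/\delta)$.
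\item[(ii)] Suppose that $n_1\ge L+\log(eU)$. For every policy, even one that knows $\mathbf n$ and sees all past rewards, there is a process in $\mathcal M(\mathbf n)$ on which $\Gap\ge c'\Cm\Upsilon(L)$ with probability at least $1/7$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The summands in \eqref{eq:ups} decrease with $i$, so multiplying $L$ by a constant changes $\Upsilon$ by at most a constant factor. Hence, for constant $\delta$ and $\tau\le2^F$, the two parts match under (A) if $C\le F^{0.9}$. They match under (B) if $F=O(C)$ or $C=O(1)$. The first term of \eqref{eq:ups} is the error of a BS that knows which user has which memory. The second shows that a BS without this knowledge pays for the $R$ shortest memories additively, and pays nothing further for the others.

\section{Comparison with Earlier Guarantees}\label{sec:comp}
Table~\ref{tab} evaluates the guarantees on two profiles with $n\ge U$ and $U$ large. In the first, one user changed $n$ slots ago and the others $Un$ slots ago. In the second, the changes are evenly staggered. We treat $C$, $F$, $\Cm$ and $\delta$ as constants and omit iterated logarithms. The entries are analytical bounds, not simulation results.

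\begin{table}[h]
\centering
\caption{Order of the guaranteed gap over $\mathcal M(\mathbf n)$.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Method & $\mathbf n=(n,Un,\dots,Un)$ & $n_i=in$\\ \hline
Best common weights, or \cite{mu} on the aggregate & $(Un)^{-1/2}$ & $(Un)^{-1/2}$\\
\cite{mu} or \cite{hhw} on each user & $(Un)^{-1/2}$ & $(Un)^{-1/2}$\\
Algorithm~\ref{alg}, and the lower bound & $U^{-1}\sqrt{(\log U)/n}$ & $U^{-3/4}n^{-1/2}$\\
Each user's memory known & $U^{-1}n^{-1/2}$ & $U^{-1}\sqrt{(\log U)/n}$\\ \hline
\end{tabular}
\end{table}

For the first row, take changes of constant size in the same direction. Common weights with half of their mass on the last $n$ slots have pooled sampling term $\|\sigma\|_2/\sqrt U\ge\frac12(Un)^{-1/2}$. All other common weights have drift at least of order $1/U\ge(Un)^{-1/2}$. The bound \eqref{eq:old} is no better, since its sampling term is not pooled. The second row is $\frac1U\sum_in_i^{-1/2}$, and the last two rows follow from \eqref{eq:ups}.

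In the staggered profile, $\Lambda=Un$ is the order of a typical user's memory. At fixed $\Lambda$, the earlier guarantees stay at $\Lambda^{-1/2}$ throughout the range $U\le\sqrt\Lambda$. The optimal error is $U^{-1/4}\Lambda^{-1/2}$.

Our variance term adds the drifts of the users in absolute value. If these drifts happen to cancel in the aggregate, a bound based on a common window can be smaller than ours.

\section{Conclusion}\label{sec:concl}
A BS can compete with arbitrary user-specific and tile-specific temporal weights without knowing the drift, for arbitrarily dependent demands. The cost is the additive term $\mathtt P(\sigma)$, and Theorem~\ref{thm:lower} shows that a cost of this size is unavoidable. The spatial weights remain an input, as in the PAC bound of~\cite{source}, and we have not optimized the constants. We do not know whether the guarantee under (B) can be attained in polynomial time.

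\appendices
\section{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:comp}}\label{app:lem}
\subsection{Proof of Lemma~\ref{lem:smooth}}
The derivative $\psi_\gamma'$ takes values in $[0,1]$ and is $(1/\gamma)$-Lipschitz. Moreover,
\begin{equation}\label{eq:psi}
|\psi_\gamma(x)|\le(|x|-\gamma)_+,\qquad|x-\psi_\gamma(x)|\le\tfrac32\gamma .
\end{equation}
The map $(z,x)\mapsto z+\psi_\gamma(x-z)$ has partial derivatives $1-\psi_\gamma'$ and $\psi_\gamma'$, which are nonnegative and sum to one.

\emph{(i)} Monotonicity follows at once. Flipping one bit changes $\bar y_k$ by at most $2^{-k}$. By induction it changes $z_k$ by at most $2^{-k}$, and all these changes have the same direction. So the argument $\bar y_k-z_{k+1}$ changes by at most $2^{-k}$.

Let $\zeta=\psi'_{\gamma_k}(\bar y_k-z_{k+1})$, evaluated at the unflipped string, and let $\eta_k=2^{-k}/\gamma_k\le2^{-k/2}/7$. By the mean value theorem, the changes caused by one flip satisfy
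\[
|\Delta z_k|\le(1-\zeta+\eta_k)|\Delta z_{k+1}|+(\zeta+\eta_k)|\Delta\bar y_k| .
\]
Let $I_k$ be the sum of $|\Delta z_k|$ over all single flips. The corresponding sum for $\bar y_k$ equals one. Thus $I_\kappa=1$ and $I_k\le(1+2\eta_k)\max\{1,I_{k+1}\}$. It follows that
\[
I_0\le\exp\Big(\frac27\sum_{k\ge0}2^{-k/2}\Big)<3 .
\]

\emph{(ii)} In the recursion started at level $h$, \eqref{eq:psi} gives $|z_\kappa-\bar y_\kappa|\le\frac32\gamma_\kappa$. Each remaining step is 1-Lipschitz in $z$.

\emph{(iii)} Put $X_k=\bar y_k-p$. Hoeffding's bounds hold for sampling with or without replacement~\cite{hoeffding}. For real $x$ and $r\ge0$, they give
\[
\E e^{xX_k}\le e^{x^22^{-k}/8},\qquad\mathbb P(|X_k|>r)\le2e^{-2^{k+1}r^2}.
\]
By \eqref{eq:psi}, $\min\{z_{k+1},\bar y_k+\gamma_k\}\le z_k\le\max\{z_{k+1},\bar y_k-\gamma_k\}$. Hence
\begin{equation}\label{eq:env}
|\varphi_\kappa-p|\le\max\Big\{|X_\kappa|,\ \max_{k<\kappa}(|X_k|-\gamma_k)_+\Big\}.
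\end{equation}
Let $0<x\le2\lambda$ and $k<\kappa$. Then $x\le2^{k+2}\gamma_k$. Using $\sinh b\le be^b$ for $b\ge0$,
\begin{align*}
\E\cosh\big(x(|X_k|-\gamma_k)_+\big)-1
&=\int_0^\infty x\sinh(xr)\,\mathbb P(|X_k|>\gamma_k+r)\,dr\\
&\le2x^2e^{-2^{k+1}\gamma_k^2}\int_0^\infty re^{-2^{k+1}r^2}dr
\ \le\ x^22^{-k-1}e^{-98(h-k)} .
\end{align*}
The sum of these bounds over $k<\kappa$ is at most $x^2/(8n)$. With \eqref{eq:env}, this gives
\begin{equation}\label{eq:cosh}
\E\cosh\big(x(\varphi_\kappa-p)\big)\le e^{x^2/(8n)}+\frac{x^2}{8n}\le e^{x^2/(4n)} .
\end{equation}
Letting $x\to0$ yields $\E(\varphi_\kappa-p)^2\le1/(2n)$, which proves the first claim. For the second, let $\varphi_\kappa'$ be an independent copy of $\varphi_\kappa$. By Jensen's inequality, symmetry, the convexity of $\cosh$ and \eqref{eq:cosh},
\[
\E e^{\pm\lambda(\varphi_\kappa-\E\varphi_\kappa)}\le\E\cosh\big(\lambda(\varphi_\kappa-\varphi_\kappa')\big)\le\E\cosh\big(2\lambda(\varphi_\kappa-p)\big)\le e^{\lambda^2/n}.
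\]

\subsection{Proof of Lemma~\ref{lem:comp}}
Consider one user and drop the index $j$. List the $n$ bits in chronological order as $b_1,\dots,b_n$, with conditional means $m_1,\dots,m_n$. Thus $p=m_1$. Put $q_0=p$ and $q_i=\max_{i'\le i}m_{i'}$. For $q\in[\frac14,\frac34]$, let
\[
W_i(q)=\E_q\exp\big(\lambda G(b_1,\dots,b_i,Z_{i+1},\dots,Z_n)\big),
\]
where the expectation is only over independent Bernoulli$(q)$ bits $Z_l$. Write $Y$ for the argument of $G$. Differentiating the product measure (the Margulis--Russo formula) gives
\[
W_i'(q)=\frac1q\,\E_q\sum_{l>i}Z_l\big(e^{\lambda G(Y)}-e^{\lambda G(Y^{\oplus l})}\big)\le\frac{3\lambda}qW_i(q)\le12\lambda W_i(q).
\]
Here we used $1-e^{-x}\le x$ and regularity. So $W_i(q)e^{-12\lambda q}$ is nonincreasing in $q$.

Put $N_i=W_i(q_i)e^{-12\lambda q_i}$. Both $q_i$ and $N_{i-1}$ are determined by what is revealed before the $i$-th reward. Since $G$ is monotone and $m_i\le q_i$, and since $q_i\ge q_{i-1}$,
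\[
\E[N_i\mid\text{past}]\le W_{i-1}(q_i)e^{-12\lambda q_i}\le N_{i-1}.
\]
Each ratio $N_i/N_{i-1}$ therefore has conditional mean at most one, given the past of all users. Multiplying the ratios of all users in the order of revelation gives
\[
\E\prod_j\frac{\exp\big(\lambda_jG_j(y_j)-12\lambda_j(q_{j,n_j}-p_j)\big)}{\E_{p_j}e^{\lambda_jG_j}}\le1 .
\]
Every conditional mean in the window of user $j$ is within $d_j(n_j)/2$ of $m_j^{T+1}$, so $q_{j,n_j}-p_j\le d_j(n_j)$. The $j$-th denominator is at most $\exp(\lambda_j\E_{p_j}G_j+\lambda_j^2/n_j)$. Markov's inequality now bounds the sum in the lemma from above, with probability at least $1-e^{-v}$.

For the bound from below, apply the same argument to the bits $1-y_j^t$ and the regular functions $y\mapsto-G_j(\mathbf 1-y)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Condition on $\mathcal F^0$, so that the weights are fixed. Fix a probe $a$, and put $\sigma=\sigma^a$ and $m=\sum_jw_jm_j^{T+1}$. We show that, with probability at least $1-\delta/M$, the final value of $x$ satisfies
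\begin{equation}\label{eq:goal}
|x-m|\le c\,\mathcal E_a(\sigma).
\end{equation}

\emph{Step 1: From weights to windows.} Let $k_j$ and $h^*$ be the largest integers such that
\[
2^{k_j}\le\max\{1,1/(4s_j^2)\},\qquad2^{h^*}\le\max\{1,1/(8\bar s^{\,2})\}.
\]
Since $\tau^{-1/2}\le s_j\le1$, we have
\begin{equation}\label{eq:dy}
2^{-k_j}\le8s_j^2,\qquad\frac1{16\bar s^{\,2}}\le2^{h^*}\le\frac1{\bar s^{\,2}}\le\tau,\qquad
(h^*-k_j)_+\le3\log_+\frac{s_j}{\bar s}.
\end{equation}
For the last inequality, note that $h^*>k_j$ forces $h^*\ge1$, and hence $2^{h^*-k_j}\le s_j^2/\bar s^{\,2}$.

By the Cauchy--Schwarz inequality, $\sigma_j$ puts mass at most $1/2$ on the lags smaller than $2^{k_j}$. As $d_j$ is nondecreasing, $d_j(2^{k_j})\le2\mathbb V_j(\sigma_j)$. Define
\[
D=\sum_jw_jd_j(2^{k_j}),\qquad H=\sum_jw_j^22^{-k_j},\qquad
B=37D+6\beta_{h^*}H+13\sum_jw_j\sqrt{(h^*-k_j)_+2^{-k_j}} .
\]
By \eqref{eq:par} and \eqref{eq:dy},
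\[
u_{h^*}\le cu,\qquad r_{h^*}\le4\|w\|_2\bar s\sqrt{u_{h^*}},\qquad\beta_{h^*}H\le8\|w\|_2\bar s\sqrt{u_{h^*}} .
\]
Since $\|w\|_2^2\bar s^{\,2}=\sum_jw_j^2s_j^2$, it follows that
\begin{equation}\label{eq:B}
20r_{h^*}+B\le c\,\mathcal E_a(\sigma).
\end{equation}

\emph{Step 2: One base window.} Fix $h\le h^*$. We claim that, with probability at least $1-8e^{-u_h}$,
\begin{equation}\label{eq:level}
|\hat m_h-m|\le10r_h+B .
\end{equation}
Put $\kappa_j=\min\{k_j,h\}$, $n_j=2^{\kappa_j}$, $\lambda_j=\beta_hw_j$ and $p_j=m_j^{T+1-n_j}$. All smoothers of user $j$ use the parameters $h$ and $\lambda_j$. Let $e_j=\E_{p_j}\varphi_{\kappa_j}$. Let $\mathcal I=\{j:k_j<h\}$ be the set of users with a short memory; this set is not random.

For $j\notin\mathcal I$ we have $\kappa_j=h$, and
\begin{equation}\label{eq:long}
\hat m_{j,h}-p_j=[\varphi_{\kappa_j}(y_j)-e_j]-[\varphi_h(\pi_jy_j)-e_j]+[\bar y_{j,h}-p_j].
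\end{equation}
For $j\in\mathcal I$, let $e_j'$ be the mean of $\varphi_h(\pi_jy_j)$ over $\pi_j$ alone. Then
\begin{equation}\label{eq:short}
\hat m_{j,h}-p_j=[\varphi_{\kappa_j}(y_j)-e_j]-[\varphi_h(\pi_jy_j)-e_j']+\xi_j,
\end{equation}
where $\xi_j=(\varphi_h-\varphi_{\kappa_j})(y_j)+(e_j-p_j)+(\bar y_{j,h}-e_j')$. By Lemma~\ref{lem:smooth}(ii) and (iii),
\begin{equation}\label{eq:rem}
|\xi_j|\le\tfrac32\gamma_{\kappa_j}+2n_j^{-1/2}\le13\sqrt{(h-k_j)2^{-k_j}}+\frac{3\beta_hw_j}{2n_j}.
\end{equation}

Multiply \eqref{eq:long} and \eqref{eq:short} by $w_j$ and sum over $j$. The brackets form four sums. Put $H_h=\sum_jw_j^2/n_j$. Each bound below is on the absolute value and fails with probability at most $2e^{-u_h}$.
\begin{enumerate}
\item The sum of the first brackets over all users is at most $12D+\beta_hH_h+r_h$. This is Lemma~\ref{lem:comp} with $G_j=\varphi_{\kappa_j}$ and $v=u_h$, divided by $\beta_h$. Its hypotheses hold by Lemma~\ref{lem:smooth}.
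\item The sum of the second brackets over $j\notin\mathcal I$ obeys the same bound. Indeed, condition on the permutations, which are independent of the data. The function $G_j(y)=\varphi_h(\pi_jy)$ is regular, and for independent Bernoulli$(p)$ bits it has the same law as $\varphi_h$. So Lemma~\ref{lem:comp} applies, with $\E_{p_j}G_j=e_j$.
\item The sum of the third brackets over $j\notin\mathcal I$ obeys the same bound, by Lemma~\ref{lem:comp} with $G_j$ equal to the average of the bits.
\item The sum of the second brackets over $j\in\mathcal I$ is at most $\beta_hH_h+r_h$. Given the bits, its terms are independent and centered, so this is a Chernoff bound with Lemma~\ref{lem:smooth}(iii).
\end{enumerate}
Also $|p_j-m_j^{T+1}|\le d_j(n_j)$. Together with \eqref{eq:rem}, this gives
\[
|\hat m_h-m|\le37D+\tfrac{11}2\beta_hH_h+4r_h+13\sum_{j\in\mathcal I}w_j\sqrt{(h-k_j)2^{-k_j}} .
\]
Finally, $H_h\le H+\|w\|_2^22^{-h}$, and $\beta_h$ increases with $h$. Hence $\beta_hH_h\le\beta_{h^*}H+r_h$, and \eqref{eq:level} follows.

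\emph{Step 3: Choice of the base window.} Since $\sum_{h\ge0}8e^{-u_h}\le\delta/M$, inequality \eqref{eq:level} holds for all $h\le h^*$ with probability at least $1-\delta/M$. On this event, $|x-m|\le20r_{h^*}+B$ right after level $h^*$, whatever happened before.

Each later interval contains a point within distance $B$ of $m$. The projection of $x$ onto that interval lies between $x$ and this point. So the inequality $|x-m|\le20r_{h^*}+B$ persists to the end. With \eqref{eq:B}, this proves \eqref{eq:goal}.

\emph{Step 4: The cache.} Put $\theta_w=\sum_jw_j\mu_j^{T+1}$, so that $\langle\theta_w,a\rangle=2m-\frac12$. By a union bound, with probability at least $1-\delta$, every probe satisfies $|\hat\theta_a-\langle\theta_w,a\rangle|\le2c\,\mathcal E_a(\sigma^a)$.

For a set $A$ of $C$ tiles, let $\hat Q(A)$ be its forecast hit. Under (A), this is $\Cm/C$ times the sum of the forecasts of its tiles. Under (B), it is $\Cm$ times the forecast of its probe. In both cases $|\hat Q(A)-\langle\theta_w,\mathbf 1_A\rangle|\le2c\,\Cm\mathcal E$ for all $A$, and the algorithm maximizes $\hat Q$. Since $\theta_w\ge0$, the maximum of $\langle\theta_w,\phi\rangle$ over $\mathcal K$ is attained at some $\mathbf 1_A$. Therefore
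\[
\max_{\phi\in\mathcal K}\langle\theta_w,\phi-\hat\phi\rangle\le4c\,\Cm\mathcal E .
\]
Replacing $\theta_w$ by $\theta$ costs at most $2\,\mathtt S(w)$, which completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $\epsilon_i=n_i^{-1/2}$, so that $\epsilon_1\ge\dots\ge\epsilon_U$.

\subsection{Upper Bound}
Let $R$ be the cutoff in $\Upsilon(\bar u)$, and put $\eta=\frac1R\sum_{i\le R}\epsilon_i$. For every probe, give user $i$ a probability vector on the last $n_i$ slots with norm $s_i=\max\{\epsilon_i,\eta\}$. Such a vector exists because $\epsilon_i\le s_i\le1$, and its variance term is zero.

We have $\bar s\ge\eta$. Moreover $\epsilon_i\le R\eta/i$ for $i\le R$, and $\epsilon_i\le\eta$ for $i>R$. Hence
\[
U\,\mathtt P(\sigma)\le\sum_{i\le R}\epsilon_i\sqrt{\log(R/i)},\qquad
\sqrt{u\sum_is_i^2}\le\sqrt{\bar u}\,\|\epsilon\|_2+\eta\sqrt{U\bar u}.
\]
If $R=U$, the last term is at most $\sqrt{\bar u}\,\|\epsilon\|_2$. Otherwise it is at most $2R\eta=2\sum_{i\le R}\epsilon_i$. Part (i) now follows from Theorem~\ref{thm:main}.

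\subsection{Lower Bound}
By scaling, take $\Cm=1$.

\emph{Step 1: Reward laws.} We define a reference law $P_0$ for one reward vector, and functions $\chi_1,\dots,\chi_J$ of that vector with values $\pm1$ and mean zero under $P_0$. For $b\in[0,1]$, let $P_{v,b}$ have density $1+b\chi_v$ with respect to $P_0$. Its mean is affine in $b$. Let $\Gap_{v,b}$ denote the gap when $\theta$ equals this mean. We need $J\ge2$, $\log J\ge c'L$, and
\begin{equation}\label{eq:sep}
\Gap_{v,b}(\phi)+\Gap_{v',b}(\phi)\ge b/4\qquad\text{for all }v\ne v'\text{ and }\phi\in\mathcal K .
\end{equation}

The first construction satisfies (A), and hence (B). Form $J=\lfloor F/C\rfloor$ disjoint blocks of $C$ tiles. Under $P_0$ the $\chi_v$ are independent fair signs. Each tile of block $v$ has reward $(1+\chi_v)/(2C)$, and any other tile has reward zero. Let $x_v$ be the average of $\phi$ over block $v$. Then $\sum_vx_v\le1$ and $\Gap_{v,b}(\phi)\ge b(1-x_v)/2$, which gives \eqref{eq:sep}.

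The second construction satisfies (B). Under $P_0$, one of $2C$ fixed tiles is chosen uniformly and has reward one, and all other tiles have reward zero. Pair up these tiles. The Gilbert--Varshamov bound gives a binary code of length $C$ and distance at least $C/4$ with $J\ge\max\{2,e^{C/8}\}$ words. Word $v$ selects one tile from each pair, and so defines a set $A_v$. Let $\chi_v=1$ if the chosen tile is in $A_v$, and $\chi_v=-1$ otherwise. Writing $\phi(A)=\sum_{f\in A}\phi_f$, we have
\[
\Gap_{v,b}(\phi)\ge b\Big(1-\frac{\phi(A_v)}C\Big),\qquad
\phi(A_v)+\phi(A_{v'})\le C+|A_v\cap A_{v'}|\le\frac{7C}4 .
\]
This gives \eqref{eq:sep}.

Under (A) use the first construction. Under (B) use the one with the larger $J$. In both cases $\log J\ge c'L$. Fix an absolute constant $\alpha\in(0,1]$ such that $22\alpha^2L\le\frac12\log J$.

\emph{Step 2: Hiding the changed users.} Take disjoint groups of users of sizes $N_1,N_2,\dots$, and amplitudes $b_i\in[0,1]$. Under the law $\mathbb P_v$, one user is drawn uniformly from each group, independently. The user drawn from group $i$ has reward law $P_{v,b_i}$ in slots $T+1-n_i,\dots,T+1$. All other rewards have law $P_0$, and the rewards are independent given the draws.

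Thus $\mathbb P_v$ is a mixture of processes in $\mathcal M(\mathbf n)$. In each of them the gap is $\Gap_{v,\bar b}$, where $\bar b=\frac1U\sum_ib_i$. Let $\mathbb P_0$ be the law under which all rewards are independent with law $P_0$. By independence, the likelihood ratio $\ell_v$ of the data up to slot $T$ satisfies
\begin{equation}\label{eq:chi}
\E_0\ell_v^2=\prod_i\Big(1+\frac{(1+b_i^2)^{n_i}-1}{N_i}\Big).
\end{equation}

Suppose that \eqref{eq:chi} is at most $\sqrt J$. For any policy $\hat\phi$, possibly randomized, the events $E_v=\{\Gap_{v,\bar b}(\hat\phi)<\bar b/8\}$ are disjoint by \eqref{eq:sep}. So $\mathbb P_0(E_v)\le1/J$ for some $v$. By the Cauchy--Schwarz inequality,
\[
\mathbb P_v(E_v)\le\sqrt{\E_0\ell_v^2\cdot\mathbb P_0(E_v)}\le J^{-1/4}<\tfrac67 .
\]
Hence some process in the mixture has $\Gap\ge\bar b/8$ with probability at least $1/7$. It remains to choose groups and amplitudes for each of the two terms of $\Upsilon(L)$.

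\emph{Step 3: The first term.} Take $U$ groups of size one, and $b_i=\alpha\sqrt L\,\epsilon_i^2/\|\epsilon\|_2$. Then $b_i\le\sqrt{L/n_i}\le1$. The product \eqref{eq:chi} is at most $\exp(\sum_in_ib_i^2)=e^{\alpha^2L}\le\sqrt J$, and $\bar b=\alpha\sqrt L\,\|\epsilon\|_2/U$.

\emph{Step 4: The second term.} Suppose first that $R>U/2$, so that $U<4L$. Since $\sum_{i\le R}\log(eR/i)\le2R$, the Cauchy--Schwarz inequality bounds the second sum in \eqref{eq:ups} by $\sqrt{8L}\,\|\epsilon\|_2$. Step 3 then suffices.

If $R\le U/2$, take $R$ groups, with
\[
N_i=\Big\lfloor\frac U{2\sqrt{iR}}\Big\rfloor\ge\frac U{4\sqrt{iR}},\qquad
b_i=\alpha\epsilon_i\sqrt{\log(eR/i)}\le1 .
\]
The groups fit, because $\sum_{i\le R}i^{-1/2}\le2\sqrt R$. By Bernoulli's inequality,
\[
(1+b_i^2)^{n_i}-1\le(eR/i)^{\alpha^2}-1\le\alpha^2eR/i .
\]
The logarithm of \eqref{eq:chi} is therefore at most
\[
\frac{4e\alpha^2R^{3/2}}U\sum_{i\le R}i^{-1/2}\le\frac{8e\alpha^2R^2}U\le22\alpha^2L\le\tfrac12\log J .
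\]
Here $\bar b=\frac\alpha U\sum_{i\le R}\epsilon_i\sqrt{\log(eR/i)}$. The larger of this value and the value from Step 3 is at least $\alpha\Upsilon(L)/2$, which proves part (ii).

\end{document}
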